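\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bP}{\bm{P}}
\newcommand{\one}{\bm{1}}
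\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Trans}{\mathsf{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\GSE}{\mathrm{GSE}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Connected symmetric replicas and the algorithmic threshold]{Connected symmetric replicas and the algorithmic threshold of spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ground state energy of many replicas of a spherical mixed $p$-spin model, with polynomial covariance function $\xi$ and a prescribed overlap matrix. Suppose that the matrix is invariant under a transitive permutation group, that any two replicas are linked by a sequence of small steps, and that most overlaps are close to a number $q$. We prove that the best energy per replica over such constraints is asymptotically $E_*(q)+\int_q^1\sqrt{\xi''}$, where $E_*(q)$ is the ground state energy of one replica at squared radius $q$. For $q=0$ this is the algorithmic threshold. It was known to arise from densely branching ultrametric constraints, and we show that a cycle suffices.

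It follows that a long path whose overlap function is translation invariant and has a spectral density has mean energy at most the algorithmic threshold, however the path is found. This bound is sharp. Without symmetry we prove the bound only for decorrelating chains of approximate critical points, of small polynomial length, whose radial derivative lies above the bulk spectrum of the Hessian.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns several replicas of a spherical spin glass whose overlaps are fixed in advance, a model that goes back to Franz, Parisi and Virasoro \cite{FPV92}. For even mixtures its free energy and ground state energy are minima over paths of matrices \cite{PT07,Ko20,AZ22}, which are hard to evaluate when there are many replicas. For $2$-spin interactions Belius, Fr\"ober and Ko \cite{BFK23} found a closed formula for the ground state energy. Since the replicas can be placed along a curve, the model contains a basic question about the landscape: how high can the energy stay along a path that travels far? For pure models physicists expect the answer to be the threshold energy \cite{CK93,KL96}.

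We answer this question, for all finite mixtures, when the constraint looks the same from every replica. The answer is the algorithmic threshold, although the problem is static and nothing is assumed about how the replicas are found.

Let us define the model. Fix a nonzero polynomial $\xi(x)=\sum_{p=2}^P\gamma_p^2x^p$ and let
\begin{equation}\label{eq:H}
H_N(\sigma)=\sqrt N\sum_{p=2}^P\gamma_p\sum_{i_1,\dots,i_p=1}^NJ_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad\sigma\in\R^N,
\end{equation}
where the $J_{i_1\dots i_p}$ are independent standard Gaussians. Thus $\E[H_N(\sigma)H_N(\sigma')]=N\xi(\sigma\cdot\sigma')$. The external field is a deterministic vector $\bh\in\R^N$ of fixed length $h\ge0$. We write $\mathcal S_{N-1}$ for the unit sphere, and we collect $n$ replicas $\sigma^1,\dots,\sigma^n$ as the rows of a matrix $\bs\in\R^{n\times N}$. A \emph{correlation matrix} is a positive semi-definite matrix with unit diagonal. For an $n\times n$ correlation matrix $\bQ$ and $N\ge n$, the constrained ground state energy per replica is
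\begin{equation}\label{eq:GSE}
\GSE_N(\bQ)=\max_{\bs\bs^\Trans=\bQ}\ \frac1n\sum_{k=1}^n\Big(\frac1NH_N(\sigma^k)+\bh\cdot\sigma^k\Big).
\end{equation}
It concentrates around its mean, so we state our results for the mean. They involve the quantities
\begin{equation}\label{eq:ALG}
E_*(q)=\lim_{N\to\infty}\max_{|m|^2=q}\Big(\frac1NH_N(m)+\bh\cdot m\Big),\qquad\ALG(a,b)=\int_a^b\sqrt{\xi''(t)}\,dt.
\end{equation}
The limit exists in probability by \cite{Tal06,Che13}, and formulas for it are given in \cite{CS17,JT17}. The number $\ALG(0,1)$ is the algorithmic threshold of the model without external field \cite{Sub21,HS25}.

\begin{defn}\label{def:class}
For $q\in[0,1]$ and $\delta>0$, let $\mathcal Q(q,\delta)$ be the set of correlation matrices $\bQ$, of any size $n$, with the following properties.
\begin{enumerate}
\item[(S)] Symmetry: there is a transitive group $\Gamma$ of permutations of $\{1,\dots,n\}$ such that $Q_{\pi(k),\pi(l)}=Q_{k,l}$ for all $\pi\in\Gamma$.
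\item[(C)] Connectedness: the graph that joins $k$ and $l$ when $Q_{k,l}\ge1-\delta$ is connected.
\item[(D)] Decorrelation: $\bQ-q\one\one^\Trans$ is positive semi-definite and $n^{-2}\sum_{k,l}(Q_{k,l}-q)^2\le\delta$.
\end{enumerate}
\end{defn}

Under (S), the first part of (D) is automatic if $q$ is the mean overlap. The basic example is a circulant matrix, which describes replicas placed on a closed curve. Our main theorem determines the largest energy that such constraints allow.

\begin{theorem}[Ground state energy of connected symmetric replicas]\label{thm:main}
For every $q\in[0,1]$,
\begin{equation}\label{eq:main}
\lim_{\delta\to0}\ \sup_{\bQ\in\mathcal Q(q,\delta)}\ \limsup_{N\to\infty}\E[\GSE_N(\bQ)]=E_*(q)+\ALG(q,1).
\end{equation}
The same holds with $\liminf$ in place of $\limsup$, and with the supremum restricted to circulant matrices.
\end{theorem}

We apply this to paths. Let $\mathcal C(q)$ be the set of functions $C(t)=q+\int_\R\cos(\omega t)\varrho(\omega)\,d\omega$, where the spectral density $\varrho\ge0$ is even and has integral $1-q$. It contains every continuous positive definite $C$ with $C(0)=1$ for which $C-q$ is square integrable. Let $\mathrm{Path}(C,L,\zeta)$ be the set of continuous paths $\sigma:[0,L]\to\mathcal S_{N-1}$ with $|\sigma_s\cdot\sigma_t-C(t-s)|\le\zeta$ for all $s,t$, and set
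\begin{equation}\label{eq:eC}
e(C)=\limsup_{L\to\infty}\ \lim_{\zeta\to0}\ \limsup_{N\to\infty}\ \E\sup_{\sigma\in\mathrm{Path}(C,L,\zeta)}\frac1L\int_0^L\Big(\frac1NH_N(\sigma_t)+\bh\cdot\sigma_t\Big)dt.
\end{equation}
The path may depend on the disorder in an arbitrary way.

\begin{theorem}[Stationary paths]\label{thm:paths}
For every $q\in[0,1]$ we have $\sup_{C\in\mathcal C(q)}e(C)=E_*(q)+\ALG(q,1)$. In particular $\sup_{C\in\mathcal C(0)}e(C)=\ALG(0,1)$.
\end{theorem}

For pure models this is an explicit relation between the energy of a stationary path and the memory $q$ that it has to keep.

\begin{corollary}[Pure models]\label{cor:pure}
Let $\xi(x)=x^p$ and $h=0$, and write $E_0=E_*(1)$ and $E_\infty=2\sqrt{(p-1)/p}$. Then
\[
\sup_{C\in\mathcal C(q)}e(C)=E_\infty+q^{p/2}(E_0-E_\infty).
\]
For $q=0$ the supremum is attained at $C(t)=e^{-|t|}$.
\end{corollary}

One step of the proof needs no symmetry, and we record it separately. For $\sigma\in\mathcal S_{N-1}$ let $\mu(\sigma)=\frac1N\sigma\cdot\nabla H_N(\sigma)$ be the radial derivative.

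\begin{theorem}[Flat valleys]\label{thm:valley}
For all $\kappa,\eps\in(0,1)$ there is a $\delta>0$ such that the following holds with probability tending to one. Let $\sigma^1,\dots,\sigma^n\in\mathcal S_{N-1}$, with $n\le N^{1/(3P)}$, satisfy for all $k$
\[
|\sigma^{k+1}-\sigma^k|\le\delta,\qquad\Big|\frac1N\nabla H_N(\sigma^k)-\mu(\sigma^k)\sigma^k\Big|\le\delta,\qquad\mu(\sigma^k)\ge2\sqrt{\xi''(1)}+\kappa.
\]
Then every probability measure $\nu$ on these points with $\iint(x\cdot y)^2\,d\nu\,d\nu\le\delta$ satisfies
\[
\int\frac1NH_N\,d\nu\le\ALG(0,1)+\eps.
\]
\end{theorem}

In the pure model the condition on $\mu$ says exactly that the energy is at least $E_\infty+\kappa/p$. So above the threshold energy no such chain of approximate critical points can decorrelate.

\begin{remark}
Let $\xi(x)=x^2$, and let $\bQ$ be positive definite with $\bQ\one=nq\one$. By \cite[Theorem 1.2]{BFK23},
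\[
\lim_{N\to\infty}\GSE_N(\bQ)=\frac{\sqrt2}n\Tr\sqrt{\big(\tfrac12h^2\one\one^\Trans+\bQ\big)\bQ}=\sqrt{2q^2+h^2q}+\sqrt2(1-q).
\]
This is the right-hand side of \eqref{eq:main}. For $2$-spin interactions the formula therefore needs only constant row sums.

In general neither (C) nor (S) can be dropped. Take $\xi(x)=x^p$ with $p\ge3$ and $h=0$, so that $E_0>E_\infty$ \cite{ABC13}. There are arbitrarily many nearly orthogonal near-maximizers \cite{Sub24}, so $\bQ=\bI$ has energy $E_0$. For large $n$ it satisfies (S) and (D) with $q=0$. If we join the orthogonal points by finely subdivided arcs, and then repeat each of the original points many times, we get (C) and (D) with energy close to $E_0$.
\end{remark}

\subsection{Discussion}

The value $\ALG(0,1)$ is reached by the algorithms of Subag \cite{Sub21} and of El Alaoui, Montanari and Sellke \cite{AMS21}, the latter building on \cite{Mon19}. Huang and Sellke \cite{HS25,HS23} proved that Lipschitz algorithms do no better. Their obstruction is an upper bound on a constrained ground state energy in which the replicas are the leaves of a densely branching ultrametric tree. To our knowledge such trees were the only constraints known to produce this threshold for general mixtures. Theorem \ref{thm:main} produces it from constraints that need no tree structure.

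The identification of the threshold with a loss of connectivity comes from the study of aging \cite{CK93,KL96}. Chains of replicas were used to model slow dynamics in \cite{FP13}, and barriers near a given state were studied in \cite{RBC19}. Kent-Dobias \cite{KD25} conjectures that a very persistent random walker on a level set remains ergodic up to a topological transition. These works use methods of theoretical physics. Theorem \ref{thm:paths} applies to any process whose two-time correlation converges uniformly on bounded intervals to a function in $\mathcal C(q)$, possibly after a change of time. It does not refer to an equation of motion.

We do not settle the connectivity problem in full. In particular we do not decide whether, in the pure model, a path with no symmetry can decorrelate indefinitely while staying above $E_\infty+\eps$. Such a path might alternate between high local maxima and saddles, and neither Theorem \ref{thm:paths} nor Theorem \ref{thm:valley} excludes this.

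Several tools below are borrowed. The recentering with many replicas is from \cite{Sub24}. The lower bound runs the incremental iteration of \cite{Mon19,AMS21} from correlated starting points. Gaussian conditioning along an iteration is due to Bolthausen \cite{Bol14}, and it was used to bound general first order methods in \cite{CMW20}. Our adapted subspaces are a nonlinear counterpart of the almost invariant subspaces of \cite{BK19,BFK23}. The Brascamp--Lieb inequality has recently been used to concentrate overlaps in spin glasses, see \cite{Int26} and the references there. Finally, the way information spreads along a valley resembles threshold saturation in spatially coupled codes \cite{KRU11}.

\subsection{Outline of proof}

Recentering at the common part of the replicas accounts for the term $E_*(q)$ and reduces both bounds to the case $q=0$, $h=0$. This is done in Section \ref{sec:prelim}, and the lower bound follows in Section \ref{sec:lower}.

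The upper bound, in Section \ref{sec:upper}, has three parts. First we consider subspaces built by repeatedly evaluating derivatives of $H_N$ at points already constructed. On such a subspace $H_N/N$ is a function bounded by the algorithmic threshold, plus a polynomial with bounded coefficient norm. The polynomial averages out over decorrelated points. The failure probability is so small that a bounded number of starting vectors may be chosen with full knowledge of the disorder.

Next we show that a flat valley lies near such a subspace. At a point of the valley the Hessian has boundedly many soft directions, and power iteration finds them. In all other directions the critical point equation determines the next point. Thus one starting vector suffices to follow the whole valley. This uses (C), and it proves Theorem \ref{thm:valley}.

Lastly we show that a symmetric constraint with energy above the threshold would lead to a flat valley. Given a sample from the constrained Gibbs measure, the disorder is strongly log-concave. Hence the scalar products between the replicas and their gradients concentrate, and by (S) their means are invariant under $\Gamma$. Moving all replicas along their gradients therefore gives another symmetric constraint, with higher energy unless the gradients are small. If the radial derivative is small we gain instead, relative to the threshold, by shrinking the radius. Only boundedly many such gains are possible, and when neither is available the replicas form a flat valley.

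Section \ref{sec:paths} passes from circulant matrices to paths.

\section{Preliminaries}\label{sec:prelim}

The letter $c$ stands for positive constants that can differ between occurrences. They depend only on $P$, $h$ and an upper bound for $\xi(1)$, and any further dependence is shown by a subscript. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and
\[
f=\frac1NH_N,\qquad A(q)=\ALG(0,q).
\]
Let $K$ be the supremum over $|x|\le2$ and $0\le j\le3$ of the norm of the multilinear form $\nabla^jf(x)$. A standard net argument for each Gaussian tensor in \eqref{eq:H} gives a constant $K_0\ge1$ with
\begin{equation}\label{eq:K}
\P(K\le K_0)\to1,\qquad\E[K^2]\le K_0^2.
\end{equation}
Since $f(0)=0$ and $\nabla f(0)=0$, we have $|\nabla f(x)|\le K|x|$ and $|f(x)|\le K|x|^2$ for $|x|\le2$.

For a positive semi-definite $n\times n$ matrix $\bZ$ with diagonal entries at most $1$, let
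\[
\Sigma(\bZ)=\{\bs:\bs\bs^\Trans=\bZ\},\qquad\cE_N(\bZ)=\E\max_{\bs\in\Sigma(\bZ)}\frac1n\sum_{k=1}^nf(\sigma^k),\qquad\rho(\bZ)=\frac{\|\bZ\|_F}n\le1.
\]
We write $\cE_N^\xi$ when the mixture has to be specified. The set $\Sigma(\bZ)$ is a single orbit of the orthogonal group $O(N)$. As $|\xi(x)|\le cx^2$ on $[-1,1]$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\P\Big(\Big|\max_{\bs\in\Sigma(\bZ)}\frac1n\sum_kf(\sigma^k)-\cE_N(\bZ)\Big|>t\Big)\le2\exp\Big(-\frac{Nt^2}{c\rho(\bZ)^2}\Big).
\end{equation}
Any $\bs\in\R^{n\times N}$ with $N\ge n$ can be written as $(\bs\bs^\Trans)^{1/2}\bm U$ with $\bm U\bm U^\Trans=\bI$. Then $\tilde\bs=\bZ^{1/2}\bm U$ satisfies, by \cite[Theorem X.1.1]{Bha97},
\begin{equation}\label{eq:repair}
\tilde\bs\in\Sigma(\bZ),\qquad\|\tilde\bs-\bs\|\le\|\bs\bs^\Trans-\bZ\|^{1/2}.
\end{equation}
We will use \eqref{eq:K}--\eqref{eq:repair} as follows. Fix $n$, and suppose that with probability at least $\frac12$ there is a $\bs$ with $\bs\bs^\Trans=\bZ+o(1)$ and $\frac1n\sum_kf(\sigma^k)\ge a$. Then
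\begin{equation}\label{eq:transfer}
\cE_N(\bZ)\ge a-o(1).
\end{equation}

The first lemma is a standard uniform bound on the Hessian.

\begin{lemma}[Few large eigenvalues]\label{lem:hessian}
For each $\kappa\in(0,1)$ there is an integer $k_0$ such that, with probability tending to one, for all $|x|\le1$ the matrix $\nabla^2f(x)$ has at most $k_0$ eigenvalues above $2\sqrt{\xi''(|x|^2)}+\kappa$.
\end{lemma}

\begin{proof}
Fix $x$. The restriction of $\nabla^2f(x)$ to a hyperplane orthogonal to $x$ is $\sqrt{\xi''(|x|^2)}$ times a GOE matrix with off-diagonal variance $1/N$. The average of its $k_0$ largest eigenvalues has mean at most $2\sqrt{\xi''(|x|^2)}$. By the Hoffman--Wielandt inequality this average is a $c/\sqrt{k_0N}$-Lipschitz function of standard Gaussians. So by concentration and interlacing, the claim holds at $x$, with $\kappa/2$ in place of $\kappa$, except with probability $e^{-k_0\kappa^2N/c}$. For large $k_0$ this allows a union bound over a net of the ball of mesh $\kappa^2/c$, and \eqref{eq:K} extends the bound to all $x$.
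\end{proof}

Next we recenter. The mixture $\xi_q(x)=\xi(q+x)-\xi(q)-\xi'(q)x$ has degree at most $P$ and satisfies $\xi_q(1)\le2^P\xi(1)$, and
\begin{equation}\label{eq:shift}
\int_0^{1-q}\sqrt{\xi_q''(t)}\,dt=\ALG(q,1).
\end{equation}

\begin{lemma}[Recentering]\label{lem:recenter}
Let $\bQ=q\one\one^\Trans+\bZ$ be a correlation matrix, where $q\ge0$ and $\bZ$ is positive semi-definite. Then
\[
\limsup_{N\to\infty}\big|\E[\GSE_N(\bQ)]-E_*(q)-\cE_{N-1}^{\xi_q}(\bZ)\big|\le c\sqrt{\rho(\bZ)}.
\]
\end{lemma}

\begin{proof}
We may assume that $\rho=\rho(\bZ)>0$. For $N>n$ the orbit $\Sigma(\bQ)$ consists of the configurations $\sigma^k=m+z^k$, where $m=\sqrt q\,u$ with $u\in\mathcal S_{N-1}$, and the $z^k\in u^\perp$ have Gram matrix $\bZ$. For $z\in u^\perp$ put $f_u(z)=f(m+z)-f(m)-\nabla f(m)\cdot z$. With $\bar z=\frac1n\sum_kz^k$, the average in \eqref{eq:GSE} equals
\begin{equation}\label{eq:recenter}
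f(m)+\bh\cdot m+(\nabla f(m)+\bh)\cdot\bar z+\frac1n\sum_kf_u(z^k).
\end{equation}
Here $|\bar z|^2=n^{-2}\sum_{k,l}Z_{k,l}\le\rho$.

Let $X(u)$ be the maximum of the last term of \eqref{eq:recenter} over the $z^k$. For fixed $u$ the process $f_u$ has covariance $\xi_q(z\cdot z')/N$, so $\E X(u)=\cE_{N-1}^{\xi_q}(\bZ)+o(1)$. A unit vector $u$ is carried to $u'$ by a rotation within distance $|u-u'|$ of the identity, so $X$ is $cK$-Lipschitz. Apply \eqref{eq:conc} on a $\rho$-net of the sphere with at most $(3/\rho)^N$ points. With probability tending to one,
\[
\sup_u|X(u)-\E X(u)|\le c\rho\sqrt{\log(3/\rho)}\le c\sqrt\rho.
\]
The claim follows by maximizing \eqref{eq:recenter} and using the concentration of $\GSE_N(\bQ)$.
\end{proof}

Both bounds use subspaces that are constructed from the disorder. Given random orthonormal vectors $e_1,\dots,e_d$, let $V_j$ be the span of $e_1,\dots,e_j$ and let $\Pi_j$ be the orthogonal projection onto $V_j$. Let $\cF_j$ be the $\sigma$-algebra generated by $e_1,\dots,e_j$ and the restriction to $V_j$ of the $\R^N$-valued function $\nabla f$. We call the basis \emph{adapted} if $e_j$ is $\cF_{j-1}$-measurable for all $j$, with $\cF_0$ trivial.

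For $x\in V_d$ we form monomials $x^\alpha$ in the coordinates $x\cdot e_j$, and define
\[
\psi_\alpha(x)=\gamma_{|\alpha|}\sqrt{\frac{|\alpha|!}{\alpha!}}\,x^\alpha\quad(2\le|\alpha|\le P),\qquad\varphi_\beta(x)=\gamma_{|\beta|+1}\sqrt{\frac{(|\beta|+1)!}{\beta!}}\,x^\beta\quad(1\le|\beta|<P).
\]
By the multinomial theorem,
\begin{equation}\label{eq:features}
\psi(x)\cdot\psi(y)=\xi(x\cdot y),\qquad\varphi(x)\cdot\varphi(y)=\xi'(x\cdot y).
\end{equation}
Let $M\le cd^{P-1}$ be the number of multi-indices $\beta$, and let $t(\beta)$ be the largest $j$ with $\beta_j>0$.

\begin{lemma}[The Hamiltonian in an adapted basis]\label{lem:repr}
For an adapted basis there are a random $N\times M$ matrix $\bG$, with columns $g_\beta$, and a random vector $w$ such that
\begin{equation}\label{eq:repr}
f(x)=x\cdot\bG\varphi(x)+w\cdot\psi(x)\qquad\text{for all }x\in V_d.
\end{equation}
They have the following properties.
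\begin{enumerate}
\item[(a)] The columns with $t(\beta)=j$ are $\cF_j$-measurable. Given $\cF_{j-1}$ they are independent centered Gaussian vectors with covariance $(\bI-\Pi_j)/N$. In particular $g_\beta\perp V_{t(\beta)}$.
\item[(b)] On an enlarged probability space there is a matrix $\tilde\bG$ with independent $\mathcal N(0,1/N)$ entries such that each of $N\|\bG-\tilde\bG\|_F^2$ and $N|w|^2$ has a $\chi^2$ distribution with at most $cd^P$ degrees of freedom.
\end{enumerate}
\end{lemma}

\begin{proof}
In a deterministic orthonormal basis of $\R^N$ we have $f=\sum_\alpha Y_\alpha\psi_\alpha$, where now $\alpha$ has $N$ components and the $Y_\alpha$ are independent $\mathcal N(0,1/N)$ variables. The restriction of $\nabla f$ to the span of the first $j$ basis vectors carries the same information as the $Y_\alpha$ with $\sum_{i>j}\alpha_i\le1$. Here and in the definitions of $\psi$ and $\varphi$ we omit the degrees $p$ with $\gamma_p=0$.

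By induction on $j$, conditionally on $\cF_{j-1}$, the part of $f$ of degree at least two in $V_{j-1}^\perp$ has the same law as for a deterministic subspace. This law is invariant under rotations of $V_{j-1}^\perp$. We may therefore complete $e_1,\dots,e_j$ to a basis in an $\cF_{j-1}$-measurable way, and the $Y_\alpha$ with $\sum_{i\ge j}\alpha_i\ge2$ are conditionally independent $\mathcal N(0,1/N)$ variables. Passing to $\cF_j$ reveals two kinds of them.

The first kind belongs to monomials in the first $j$ coordinates with $\alpha_j\ge2$. We make these the entries of $w$, and set all entries that never arise in this way to zero. The second kind belongs to monomials $x^\beta x_i$ with $t(\beta)=j<i$. For each $\beta$ these form a vector $g_\beta\in V_j^\perp$. This proves (a). In any monomial the last variable occurs either at least twice or exactly once, which gives \eqref{eq:repr}.

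For (b), add to $g_\beta$ independent $\mathcal N(0,1/N)$ multiples of $e_1,\dots,e_{t(\beta)}$. Given everything used before step $j$, the resulting columns with $t(\beta)=j$ are independent and Gaussian with covariance $\bI/N$. Hence all of them are independent.
\end{proof}

\section{Lower bound}\label{sec:lower}

The aim of this section is the following construction, which turns any decorrelated matrix into a nearly optimal constraint.

\begin{proposition}[Lower bound]\label{prop:lower}
For $q\in[0,1]$ and $\eps>0$ there is a polynomial $\phi$ with nonnegative coefficients, $\phi(0)=0$ and $\phi(1)=1-q$, with the following property. For every correlation matrix $\bS$, the matrix with entries $Q_{k,l}=q+\phi(S_{k,l})$ is a correlation matrix, and
\[
\liminf_{N\to\infty}\E[\GSE_N(\bQ)]\ge E_*(q)+\ALG(q,1)-\eps-c\sqrt{\rho(\bS)}.
\]
\end{proposition}

Given $0=q_0<q_1<\dots<q_r\le1$, define
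\[
\theta_j=\Big(\frac{q_{j+1}-q_j}{\xi'(q_j)-\xi'(q_{j-1})}\Big)^{1/2},\qquad a_j=\sum_{i=1}^{j-1}\sqrt{(q_{i+1}-q_i)(\xi'(q_i)-\xi'(q_{i-1}))}.
\]
Define polynomials by $\phi_0=0$, $\phi_1(s)=q_1s$ and
\begin{equation}\label{eq:phi}
\phi_{j+1}=\phi_j+\theta_j^2\big(\xi'(\phi_j)-\xi'(\phi_{j-1})\big).
\end{equation}
By induction $\phi_j-\phi_{j-1}$ has nonnegative coefficients, $\phi_j(0)=0$ and $\phi_j(1)=q_j$.

\begin{lemma}\label{lem:iteration}
For every $n\times n$ correlation matrix $\bS$ there are random vectors $x_j^k\in\R^N$, for $1\le j\le r$ and $1\le k\le n$, such that in probability
\[
x_i^k\cdot x_j^l\to\phi_{\min(i,j)}(S_{k,l}),\qquad f(x_j^k)\to a_j.
\]
\end{lemma}

\begin{proof}
We construct the vectors together with an adapted basis, in such a way that $x_j^k\in V_{jn}$. Let $x_0^k=0$. Choose $e_1,\dots,e_n$ and vectors $x_1^k\in V_n$ with Gram matrix $q_1\bS$ deterministically. Given the vectors up to level $j$, put
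\[
\Delta_j^k=\varphi(x_j^k)-\varphi(x_{j-1}^k),\qquad x_{j+1}^k=x_j^k+\theta_j(\bI-\Pi_{jn})\bG\Delta_j^k.
\]
Since $x_{j-1}^k=\Pi_{(j-1)n}x_j^k$, the vector $\Delta_j^k$ is the part of $\varphi(x_j^k)$ with $(j-1)n<t(\beta)\le jn$. So $x_{j+1}^k$ is $\cF_{jn}$-measurable, and we can choose $\cF_{jn}$-measurable vectors $e_{jn+1},\dots,e_{(j+1)n}$ such that $V_{(j+1)n}$ contains all the $x_{j+1}^k$.

The dimension $d=rn$ is fixed, so Lemma \ref{lem:repr}(b) gives $\bG^\Trans\bG\to\bI$ and $w\to0$. As $V_{jn}$ is $\cF_{(j-1)n}$-measurable, Lemma \ref{lem:repr}(a) gives $\E|\Pi_{jn}g_\beta|^2\le d/N$ when $(j-1)n<t(\beta)\le jn$. Hence $\Pi_{jn}\bG\Delta_j^k\to0$, and
\[
x_j^k=x_1^k+\sum_{i<j}\theta_i\bG\Delta_i^k+o(1),\qquad x_1^l\cdot\bG\Delta_i^k=o(1).
\]
The $\Delta_i^k$ at different levels $i$ are orthogonal, and by \eqref{eq:features}
\[
\Delta_i^k\cdot\Delta_i^l=\xi'(x_i^k\cdot x_i^l)-\xi'(x_{i-1}^k\cdot x_{i-1}^l).
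\]
The first claim now follows from \eqref{eq:phi} by induction. Finally $\varphi(x_j^k)=\sum_{i\le j}\Delta_i^k$, so \eqref{eq:repr} gives $f(x_j^k)=\sum_{i<j}\theta_i|\Delta_i^k|^2+o(1)=a_j+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
If $q=1$, take $\phi=0$. Otherwise apply Lemma \ref{lem:iteration} to the mixture $\xi_q$, with an equally spaced grid ending at $q_r=1-q$. By \eqref{eq:shift} we have $a_r\ge\ALG(q,1)-\eps$ for large $r$. Let $\phi=\phi_r$ and $Z_{k,l}=\phi(S_{k,l})$. The matrix $\bZ$ is positive semi-definite by the Schur product theorem, and $\rho(\bZ)\le\rho(\bS)$ because $|\phi(s)|\le|s|$. By \eqref{eq:transfer} we have $\liminf_N\cE_N^{\xi_q}(\bZ)\ge a_r$, and Lemma \ref{lem:recenter} completes the proof.
\end{proof}

\section{Upper bound}\label{sec:upper}

For a transitive group $\Gamma$ of permutations of $\{1,\dots,n\}$, let $\mathcal Z(\Gamma,\delta)$ be the set of $\Gamma$-invariant positive semi-definite matrices $\bZ$ such that
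\begin{itemize}
\item the common diagonal entry $q(\bZ)$ is at most $1$,
\item $\|\bZ\|\le\delta n$, and
\item the graph that joins $k$ and $l$ when $2q(\bZ)-2Z_{k,l}\le\delta$ is connected.
\end{itemize}
This section is devoted to the following bound.

\begin{proposition}[Upper bound]\label{prop:upper}
For every $\eps>0$ there is a $\delta>0$ such that for all $n$, all transitive $\Gamma$ and all $\bZ\in\mathcal Z(\Gamma,\delta)$,
\[
\limsup_{N\to\infty}\cE_N(\bZ)\le A(q(\bZ))+\eps.
\]
\end{proposition}

For a probability measure $\nu$ on the unit ball we write
\[
\rho(\nu)=\Big(\iint(x\cdot y)^2\,d\nu\,d\nu\Big)^{1/2}=\Big\|\int xx^\Trans d\nu\Big\|_F.
\]

\subsection{Energy on adapted subspaces}

We begin with a deterministic bound for the first term of \eqref{eq:repr}.

\begin{lemma}\label{lem:causal}
Let $\bG_0$ be an $N\times M$ matrix with $\|\bG_0\|\le1$ whose column $\beta$ is orthogonal to $V_{t(\beta)}$ for every $\beta$. Then $x\cdot\bG_0\varphi(x)\le A(|x|^2)$ for all $x$ in the unit ball of $V_d$.
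\end{lemma}

\begin{proof}
Let $z=\bG_0\varphi(x)$, $q_j=|\Pi_jx|^2$ and $y_j=|\Pi_jz|^2$. Only the columns with $t(\beta)<j$ contribute to $\Pi_jz$. Hence $\Pi_jz=\Pi_j\bG_0\varphi(\Pi_{j-1}x)$, and $y_j\le\xi'(q_{j-1})$ by \eqref{eq:features}.

Let $u$ be the function that equals $(y_j-y_{j-1})/(q_j-q_{j-1})$ on each nonempty interval $(q_{j-1},q_j]$. For $t$ in this interval we have $\int_0^tu\le y_j\le\xi'(t)=\int_0^t\xi''$. Now let $b=\sqrt{\xi''+\eta}$ with $\eta>0$. As $1/b$ is positive and nonincreasing, integration by parts gives $\int_0^{q_d}u/b\le\int_0^{q_d}\xi''/b\le\int_0^{q_d}b$. Therefore
\[
x\cdot z\le\sum_j\sqrt{(q_j-q_{j-1})(y_j-y_{j-1})}=\int_0^{q_d}\sqrt u\le\frac12\int_0^{q_d}\Big(b+\frac ub\Big)\le\int_0^{q_d}b.
\]
Letting $\eta\to0$ proves the claim.
\end{proof}

The matrix $\bG$ need not be a contraction. The next lemma corrects it without destroying the orthogonality of column $\beta$ to $V_{t(\beta)}$. It is essential that the error does not grow with $d$.

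\begin{lemma}[Energy on an adapted subspace]\label{lem:adapted}
Let $N\ge c$, $d\le N^{1/(2P+1)}$ and $s\ge1$. For any adapted basis, with probability at least $1-3e^{-sN}$, every probability measure $\nu$ on the unit ball of $V_d$ satisfies
\[
\int\big(f(x)-A(|x|^2)\big)\,d\nu(x)\le c\sqrt s\,\rho(\nu).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(\bG)$ be the Frobenius distance from $\bG$ to the set of contractions. In terms of the singular values $s_i$ of $\bG$ we have $\Lambda(\bG)^2=\sum_i(s_i-1)_+^2$. The norm $\|\tilde\bG\|$ has mean at most $1+\sqrt{M/N}$ and variance at most $1/N$, so $\E\Lambda(\tilde\bG)\le2M/\sqrt N\le1$. By Lemma \ref{lem:repr}(b), also $\|\bG-\tilde\bG\|_F$ and $|w|$ have mean at most $1$. Each of these three variables is an $N^{-1/2}$-Lipschitz function of standard Gaussians. Thus with probability at least $1-3e^{-sN}$,
\begin{equation}\label{eq:goodG}
\Lambda(\bG)+|w|\le c\sqrt s.
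\end{equation}

Order the columns of $\bG$ by decreasing $t(\beta)$. Raise all eigenvalues of $\bG^\Trans\bG$ that are below $1$ to $1$, and write the resulting matrix as $\bR^\Trans\bR$, with $\bR$ upper triangular and with positive diagonal. Then $\bG_0=\bG\bR^{-1}$ is a contraction. Its column $\beta$ is a combination of columns $g_{\beta'}$ with $t(\beta')\ge t(\beta)$, so Lemma \ref{lem:causal} applies to it. Using $R_{i,i}\ge1+\log R_{i,i}$ we get
\begin{align*}
\|\bR-\bI\|_F^2&\le\Tr(\bR^\Trans\bR)-M-\log\det(\bR^\Trans\bR)\\
&=\sum_{i:s_i>1}(s_i^2-1-2\log s_i)\le2\Lambda(\bG)^2.
\end{align*}
Hence $\bG_1=\bG-\bG_0=\bG_0(\bR-\bI)$ satisfies $\|\bG_1\|_F\le c\sqrt s$ on the event \eqref{eq:goodG}.

By \eqref{eq:repr} and Lemma \ref{lem:causal}, we have $f(x)-A(|x|^2)\le x\cdot\bG_1\varphi(x)+w\cdot\psi(x)$. By the Cauchy--Schwarz inequality and \eqref{eq:features}, the $\nu$-integral of the right-hand side is at most
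\[
\|\bG_1\|_F\Big(\iint(x\cdot y)\,\xi'(x\cdot y)\,d\nu\,d\nu\Big)^{1/2}+|w|\Big(\iint\xi(x\cdot y)\,d\nu\,d\nu\Big)^{1/2}\le c\sqrt s\,\rho(\nu).\qedhere
\]
\end{proof}

\subsection{Flat valleys}

We need a version of Theorem \ref{thm:valley} in which the critical point equation only holds modulo a subspace of bounded dimension.

\begin{defn}\label{def:valley}
Points $\sigma^1,\dots,\sigma^n$ of the unit ball form a \emph{$(\kappa,\eta,D)$-valley} if the graph that joins points at distance at most $\eta$ is connected, and there are a subspace $F\subset\R^N$ with $\dim F\le D$ and numbers $\mu_k$ such that for all $k$
\[
2\sqrt{\xi''(|\sigma^k|^2)}+\kappa\le\mu_k\le K_0,\qquad\dist\big(\nabla f(\sigma^k)-\mu_k\sigma^k,\,F\big)\le\eta^2.
\]
\end{defn}

\begin{proposition}\label{prop:valley}
For $\kappa\in(0,1)$ there is an $\eta_0\in(0,1)$ such that the following holds for all fixed $\eta\le\eta_0$ and $D\ge0$, with probability tending to one. Every probability measure $\nu$ on a $(\kappa,\eta,D)$-valley with at most $N^{1/(3P)}$ points satisfies
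\[
\int\big(f(x)-A(|x|^2)\big)\,d\nu(x)\le c\eta+c\sqrt{(D+1)\log\tfrac{D+2}\eta}\ \rho(\nu).
\]
\end{proposition}

Fix a net $\mathcal N$ of the unit ball with mesh $\eta^2/(D+1)$ and at most $(3(D+1)/\eta^2)^N$ points, and let $d=\lfloor N^{1/(2P+1)}\rfloor$. A \emph{program} is a deterministic list of instructions that produces vectors $u_1,\dots,u_d$. The first $D+1$ vectors are specified elements of $\mathcal N$. Each later vector $u_j$ is one of the following:
\begin{enumerate}
\item[(i)] a specified standard basis vector of $\R^N$;
\item[(ii)] $\nabla f(u_i)$ or $\nabla^2f(u_i)u_l$, for specified $i,l<j$;
\item[(iii)] a combination of $e_1,\dots,e_{j-1}$ with specified coefficients in $[-1,1]\cap N^{-1}\mathbb Z$.
\end{enumerate}
Here $e_j$ is obtained from $u_j$ by the Gram--Schmidt procedure. If $u_j\in V_{j-1}$, we use the first standard basis vector outside $V_{j-1}$ instead. The vector $\nabla^2f(u_i)u_l$ is a derivative of $\nabla f$ within $V_{j-1}$, so each program gives an adapted basis. Since $d^2\log N=o(N)$, the number of programs is at most
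\begin{equation}\label{eq:count}
\exp\Big(N(D+1)\log\frac{3(D+1)}{\eta^2}+o(N)\Big).
\end{equation}
By rounding coordinates towards zero, instruction (iii) approximates any point of the unit ball of $V_{j-1}$ within $\sqrt d/N$, without leaving the ball.

\begin{lemma}[Following a valley]\label{lem:follow}
For $\kappa\in(0,1)$ there is an $\eta_0\in(0,1)$ such that the following holds for all fixed $\eta\le\eta_0$ and $D\ge0$, with probability tending to one. For every $(\kappa,\eta,D)$-valley with $n\le N^{1/(3P)}$ there is a program with $\dist(\sigma^k,V_d)\le\eta$ for all $k$.
\end{lemma}

\begin{proof}
We work on the event that $K\le K_0$ and that the conclusion of Lemma \ref{lem:hessian} holds with $\kappa/4$ in place of $\kappa$. Throughout, $V$ denotes the subspace constructed so far.

As initial vectors take the points of $\mathcal N$ closest to $\sigma^1$ and to the elements of an orthonormal basis of $F$. Then $\dist(\sigma^1,V)\le\eta$, and every unit vector of $F$ is within $\eta^2$ of $V$. Since $|\nabla f(\sigma^k)-\mu_k\sigma^k|\le2K_0$, it follows that
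\begin{equation}\label{eq:force}
\dist\big(\nabla f(\sigma^k)-\mu_k\sigma^k,\,V\big)\le c\eta^2\qquad\text{for all }k.
\end{equation}
Suppose that $\dist(\sigma^k,V)\le\eta$ and $|\sigma^l-\sigma^k|\le\eta$. We show that at most $c_\kappa(\log N)^2$ further instructions achieve $\dist(\sigma^l,V)\le\eta$. The lemma then follows by going through a spanning tree of the valley, because $c_\kappa n(\log N)^2=o(d)$.

\emph{Linearization.} Use (iii) to append a point $x\in V$ with $|x|\le1$ and $|x-\sigma^k|\le2\eta$, and append $\nabla f(x)$. Put
\[
v=\sigma^l-x,\qquad\bB=\mu_l\bI-\nabla^2f(x).
\]
Then $|v|\le3\eta$ and $\|\bB\|\le2K_0$. By Taylor's formula,
\[
\big|\nabla f(\sigma^l)-\mu_l\sigma^l-(\nabla f(x)-\mu_lx)+\bB v\big|\le c\eta^2.
\]
Together with \eqref{eq:force} this gives $\dist(\bB v,V)\le c\eta^2$. For small $\eta_0$ we have $|\bB v|\le1$, so we can append a vector $y\in V$ with
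\begin{equation}\label{eq:linear}
|\bB v-y|\le c\eta^2.
\end{equation}

\emph{Soft and stiff directions.} If $\eta_0$ is small enough, $\bB$ has at most $k_0$ eigenvalues below $\kappa/2$. Divide $[\kappa/4,\kappa/2]$ into $k_0+1$ equal intervals. The interior $(a,a')$ of one of them contains no eigenvalue. Let $\bP$ be the spectral projection of $\bB$ for the eigenvalues at most $a$, and let $r\le k_0$ be its rank. Let $\bB^+$ be the inverse of $\bB$ on the range of $\bI-\bP$, extended by zero. By \eqref{eq:linear},
\begin{equation}\label{eq:split}
|v-\bP v-\bB^+y|\le c\eta^2/\kappa.
\end{equation}
Write $\bP=\bm U\bm U^\Trans$, where $\bm U$ is $N\times r$ with orthonormal columns. By the Cauchy--Binet formula there is a set $I$ of $r$ rows for which $|\det\bm U_I|\ge N^{-k_0/2}$. All singular values of $\bm U_I$ are at most $1$, so $\|\bm U_I^{-1}\|\le N^{k_0/2}$. Hence $\bP v=\bP u$ for a vector $u$ supported on $I$ with $|u|\le N^{k_0/2}$.

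\emph{Power iteration.} On the set $T=[-2K_0,a]\cup[a',2K_0]$ consider the functions $1_{\{\lambda\le a\}}$ and $\lambda^{-1}1_{\{\lambda\ge a'\}}$. Both extend holomorphically to a neighborhood of $T$. By the Bernstein--Walsh theorem \cite[Theorem 6.3.1]{Ran95}, polynomials of degree $j$ approximate them on $T$ with error at most $c_\kappa e^{-j/c_\kappa}$. So for large $N$ there are polynomials $\pi_1,\pi_2$ of degree at most $(\log N)^2$ with
\[
|\pi_1(\bB)u-\bP v|+|\pi_2(\bB)y-\bB^+y|\le1/N.
\]
Append the standard basis vectors with indices in $I$. Then use (ii) to apply $\nabla^2f(x)$ repeatedly, $\lfloor(\log N)^2\rfloor$ times, to each of them and to $y$. Now $x+\pi_1(\bB)u+\pi_2(\bB)y$ lies in $V$. By \eqref{eq:split} its distance from $\sigma^l$ is at most $c\eta^2/\kappa+1/N$. This is at most $\eta$ if $\eta_0$ is small and $N$ is large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valley}]
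Let $s=1+(D+1)\log(3(D+1)/\eta^2)$. By \eqref{eq:count}, with probability tending to one the conclusion of Lemma \ref{lem:adapted} holds for all programs simultaneously. Given a valley, take the program of Lemma \ref{lem:follow}, and let $\nu'$ be the image of $\nu$ under $\Pi_d$. Replacing $\nu$ by $\nu'$ changes the integral by at most $c\eta$. Compression to a subspace does not increase the Frobenius norm, so $\rho(\nu')\le\rho(\nu)$. It remains to apply Lemma \ref{lem:adapted} to $\nu'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valley}]
If $K\le K_0$ and $\delta\le\eta^2$, the points form a $(\kappa,\eta,0)$-valley. In Proposition \ref{prop:valley}, choose first $\eta$ and then $\delta$ small enough.
\end{proof}

\subsection{Symmetry of the ground state}

A maximizer of a symmetric problem need not be symmetric. The next lemma shows that in our problem the energies and gradients of the replicas do inherit the symmetry of the constraint.

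\begin{lemma}\label{lem:symmetry}
Let $\Gamma$ be transitive, and let $\bZ$ be $\Gamma$-invariant and positive semi-definite with $q(\bZ)\le1$. For $N\ge n$ there is a random $\bs\in\Sigma(\bZ)$, coupled with the disorder, such that $\E f(\sigma^k)\ge\cE_N(\bZ)-1/N$ for all $k$ and the following holds. The means of the arrays
\begin{equation}\label{eq:arrays}
f(\sigma^k),\qquad\nabla f(\sigma^k)\cdot\sigma^l,\qquad\nabla f(\sigma^k)\cdot\nabla f(\sigma^l)
\end{equation}
are $\Gamma$-invariant, and every entry $X$ satisfies $\E|X-\E X|\le c/\sqrt N$.
\end{lemma}

\begin{proof}
Let $d\bs$ be the $O(N)$-invariant probability measure on $\Sigma(\bZ)$. Given the disorder $J$, sample $\bs$ with density
\[
\exp\Big(\beta\sum_kf(\sigma^k)-\Phi(J)\Big),\qquad\text{where }\Phi(J)=\log\int\exp\Big(\beta\sum_kf(\sigma^k)\Big)d\bs.
\]
The joint law of $(J,\bs)$ is invariant under permuting the replicas by $\Gamma$. So the means are invariant, and by transitivity $\E f(\sigma^k)$ does not depend on $k$. For fixed $N$ it tends to $\cE_N(\bZ)$ as $\beta\to\infty$, and we fix $\beta$ so large that the error is at most $1/N$.

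The joint law is also invariant under rotating $J$ and $\bs$ together. Hence $\bs$ has law $d\bs$, and the displayed expression is also the conditional density of $J$ given $\bs$, relative to the standard Gaussian measure. It is log-concave in $J$, because $f$ is linear in $J$ and $\Phi$ is convex. By the Brascamp--Lieb inequality \cite{BL76}, an $L$-Lipschitz function of $J$ has conditional variance at most $L^2$.

If a function of $(J,\bs)$ is rotation invariant, its conditional mean given $\bs$ is constant, since $\Sigma(\bZ)$ is a single orbit. For such a function the bound therefore holds for the full variance. We apply this to
\[
f(\sigma^k),\qquad\nabla f(\sigma^k)\cdot\sigma^l,\qquad|\nabla f(\sigma^k)\pm\nabla f(\sigma^l)|.
\]
They are $c/\sqrt N$-Lipschitz in $J$, because $f(x)$ and $\nabla f(x)\cdot y$ have variance at most $c/N$ for fixed $x,y$ in the unit ball. Their second moments are bounded by \eqref{eq:K}. Polarization then gives the claim for the last array in \eqref{eq:arrays}.
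\end{proof}

\subsection{Improving the constraint}

For $\kappa\in(0,1)$ we measure the energy in excess of the threshold by
\[
\mathcal X_N(\bZ)=\cE_N(\bZ)-A(q(\bZ))-\kappa q(\bZ).
\]
The next lemma shows that a positive excess can always be increased by a fixed amount.

\begin{lemma}\label{lem:improve}
For $\kappa\in(0,1)$ there are $\tau,\delta_0\in(0,1)$ and $c_1\ge1$ such that the following holds for all $\delta\le\delta_0$, all $n$ and all transitive $\Gamma$, once $N$ is large enough in terms of $\kappa$, $\delta$ and $n$. If $\bZ\in\mathcal Z(\Gamma,\delta)$ and $\mathcal X_N(\bZ)\ge\kappa$, then there is a $\bZ'\in\mathcal Z(\Gamma,c_1\sqrt\delta)$ with $\mathcal X_N(\bZ')\ge\mathcal X_N(\bZ)+\tau$.
\end{lemma}

\begin{proof}
Write $q=q(\bZ)$. Since $\kappa\le\cE_N(\bZ)\le K_0q$, we have $q\ge\kappa/K_0$. Let $\bs$ be as in Lemma \ref{lem:symmetry}, and put
\[
\mu=q^{-1}\E[\nabla f(\sigma^k)\cdot\sigma^k].
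\]
This does not depend on $k$, and $|\mu|\le K_0$. All limits below are uniform in $\bZ$, for fixed $n$ and $\delta$.

\emph{Small radial derivative.} Suppose that $\mu\le2\sqrt{\xi''(q)}+\kappa$. For $t\in(0,1)$ let $\bZ'=(1-t)\bZ$, which lies in $\mathcal Z(\Gamma,\delta)$. Using the configuration $\sqrt{1-t}\,\bs$, we get
\begin{align*}
\cE_N(\bZ')&\ge\cE_N(\bZ)-\tfrac12tq\mu-ct^2-1/N,\\
A(q)-A((1-t)q)&\ge tq\sqrt{\xi''(q)}-ct^{3/2}.
\end{align*}
Hence $\mathcal X_N(\bZ')-\mathcal X_N(\bZ)\ge\frac12tq\kappa-ct^{3/2}-1/N$. A small $t$ depending on $\kappa$ proves the claim in this case. From now on we assume that $\mu>2\sqrt{\xi''(q)}+\kappa$.

\emph{Splitting the gradients.} Let $\bm g$ be the matrix with rows $g^k=\nabla f(\sigma^k)-\mu\sigma^k$, and let $\bW=\E[\bm g\bm g^\Trans]$. This matrix is $\Gamma$-invariant and has trace at most $cn$. Let $\bP$ be its spectral projection for the eigenvalues above $\sqrt\delta\,n$. It is deterministic and $\Gamma$-invariant, and its rank is at most $D=\lceil c/\sqrt\delta\rceil$.

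Let $\bm v=(\bI-\bP)\bm g$, with rows $v^k$. Both $\E[\bm v\bm v^\Trans]$ and $\E[\bm v\bm g^\Trans]$ equal the invariant matrix $(\bI-\bP)\bW$. So the number $a=\E|v^k|^2=\E[v^k\cdot g^k]$ does not depend on $k$. Moreover, since $(\bI-\bP)\bW\le\bW$,
\begin{equation}\label{eq:v}
\|\E[\bm v\bm v^\Trans]\|\le\sqrt\delta\,n,\qquad\E|v^k-v^l|^2\le\E|g^k-g^l|^2\le c\,(2q-2Z_{k,l}).
\end{equation}
We have $\E[g^k\cdot\sigma^k]=0$ by the choice of $\mu$, and $\E[v^k\cdot\sigma^k]$ does not depend on $k$. Therefore
\begin{equation}\label{eq:orth}
|\E[v^k\cdot\sigma^k]|=\frac1n\big|\E\Tr(\bP\bm g\bs^\Trans)\big|\le\frac1n\sqrt{\Tr(\bW)\,\Tr(\bP\bZ)}\le c\sqrt{D\delta}\le c\delta^{1/4}.
\end{equation}

\emph{The gradients are not small.} Fix $\eta\le\eta_0$ so small that the term $c\eta$ in Proposition \ref{prop:valley} is at most $\kappa/4$. We claim that $a>\eta^4/2$.

Suppose not. By Lemma \ref{lem:symmetry}, with probability tending to one we have $|v^k|\le\eta^2$ for all $k$. If $\delta_0\le\eta^2$, the replicas then form a $(\kappa,\eta,D)$-valley, with $\mu_k=\mu$ and with $F$ the row space of $\bP\bm g$. Since $\rho(\bZ)^2\le\|\bZ\|\Tr(\bZ)/n^2\le\delta$, Proposition \ref{prop:valley} gives
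\[
\frac1n\sum_kf(\sigma^k)\le A(q)+\frac\kappa4+c\delta^{1/4}\sqrt{\log\frac c{\delta\eta}}\le A(q)+\frac\kappa2,
\]
provided $\delta_0$ is small. But by Lemma \ref{lem:symmetry} the left-hand side is at least $\cE_N(\bZ)-o(1)\ge A(q)+\kappa-o(1)$, with probability tending to one. This contradiction proves the claim.

\emph{Moving along the gradients.} For small $t>0$ let
\[
\bs'=\lambda(\bs+t\bm v),\qquad\bZ'=\E[\bs'\bs'^\Trans].
\]
The matrix $\bZ'$ is $\Gamma$-invariant and positive semi-definite, and we choose the deterministic number $\lambda>0$ so that $q(\bZ')=q$. By \eqref{eq:orth} we have $|\lambda-1|\le c_\kappa(t\delta^{1/4}+t^2)$. By \eqref{eq:v},
\[
\|\bZ'\|\le c\sqrt\delta\,n,\qquad2q-2Z'_{k,l}\le c\,(2q-2Z_{k,l}).
\]
Hence $\bZ'\in\mathcal Z(\Gamma,c_1\sqrt\delta)$ for a suitable $c_1$.

By Lemma \ref{lem:symmetry} we have $\bs'\bs'^\Trans=\bZ'+o(1)$ with probability tending to one. With such probability also, for all $k$,
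\begin{align*}
f(\sigma'^k)&\ge f(\sigma^k)+t\,(g^k+\mu\sigma^k)\cdot v^k-c\,(t^2+|\lambda-1|)\\
&\ge\cE_N(\bZ)+ta-c_\kappa(t\delta^{1/4}+t^2)-o(1).
\end{align*}
By \eqref{eq:transfer} the last line is a lower bound for $\cE_N(\bZ')$. Recall that $a>\eta^4/2$ and that $\eta$ depends only on $\kappa$. If $t$ and $\delta_0$ are small in terms of $\kappa$, the gain is at least $t\eta^4/4$ for large $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We may assume that $\eps<1$. Let $\kappa=\eps/2$, take $\tau,\delta_0,c_1$ from Lemma \ref{lem:improve}, and let $T=\lceil K_0/\tau\rceil$. Choose $\delta$ so small that it and its first $T$ iterates under the map $x\mapsto c_1\sqrt x$ are at most $\delta_0$. This choice does not depend on $n$ or $\Gamma$.

Suppose that $\cE_N(\bZ)\ge A(q(\bZ))+\eps$ for some large $N$. Then $\mathcal X_N(\bZ)\ge\kappa$, and $T$ applications of Lemma \ref{lem:improve} give a matrix with $\mathcal X_N\ge\kappa+K_0$. This is impossible, since $\mathcal X_N\le\cE_N\le K_0$.
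\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bQ\in\mathcal Q(q,\delta)$ with $\delta\le\frac14$. Then $\bZ=\bQ-q\one\one^\Trans$ lies in $\mathcal Z(\Gamma,\sqrt\delta)$ and has diagonal $1-q$. The upper bound follows from Lemma \ref{lem:recenter}, Proposition \ref{prop:upper} for the mixture $\xi_q$, and \eqref{eq:shift}.

For the lower bound let $n=\ell^2$, and let $S_{k,l}=(1-d(k,l)/\ell)_+$, where $d$ is the distance on the cycle of length $n$. This is the Gram matrix of the normalized indicators of the arcs of length $\ell$. As $\ell\to\infty$ we have $S_{k,k+1}\to1$ and $\rho(\bS)\to0$. So for any $\eps,\delta>0$ and large $\ell$, the circulant matrix given by Proposition \ref{prop:lower} lies in $\mathcal Q(q,\delta)$ and has energy at least $E_*(q)+\ALG(q,1)-2\eps$.
\end{proof}

\section{Stationary paths}\label{sec:paths}

It remains to prove Theorem \ref{thm:paths} and Corollary \ref{cor:pure}. The spectral density is used to close a long stationary path into a cycle. Below, the energy of a point $\sigma$ means $f(\sigma)+\bh\cdot\sigma$. It is $(K+h)$-Lipschitz on the unit ball.

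\begin{proof}[Proof of Theorem \ref{thm:paths}]
\emph{Upper bound.} Let $C\in\mathcal C(q)$ and $\eps>0$. Taking the Fourier transform of $\sqrt\varrho$ gives a real function $u\in L^2(\R)$ with $C(t)=q+\langle u,u(\cdot-t)\rangle$. Choose a function $u'$ with the same norm, supported in an interval $[-\ell,\ell]$, such that $\|u-u'\|_{L^2}\le\eps$.

For $L>2\ell$ and $t_k=kL/n$, define unit vectors in $\R\oplus L^2(\R)$ by
\[
y_k=\big(\sqrt q,\,u(\cdot-t_k)\big),\qquad y_k'=\big(\sqrt q,\,u'_k\big).
\]
Here $u_k'$ is the translate of $u'$ by $t_k$ modulo $L$, regarded as a function supported on $[0,L)$. If $t_k\in[\ell,L-\ell]$, then $|y_k-y_k'|\le\eps$. The Gram matrix $\bQ'$ of the $y_k'$ is circulant. Its entries equal $q$ when the cyclic distance between $t_k$ and $t_l$ exceeds $2\ell$, and $Q'_{k,k+1}\to1$ as $n\to\infty$. So for any $\delta>0$ we have $\bQ'\in\mathcal Q(q,\delta)$, if first $L$ and then $n$ is large.

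Let $\sigma\in\mathrm{Path}(C,L,\zeta)$ and $N\ge2n$. By \eqref{eq:repair} there is a linear isometry $O$ from the span of all the $y_k$ and $y_k'$ into $\R^N$ such that $|\sigma_{t_k}-Oy_k|\le\sqrt{n\zeta}$. The vectors $Oy_k'$ have Gram matrix $\bQ'$. Also $|\sigma_t-\sigma_{t_k}|^2\le2(1-C(t-t_k))+2\zeta$. Hence the mean energy of the path is at most
\[
\GSE_N(\bQ')+c\,(K+h)\Big(\eps+\frac\ell L+\frac1n+\sqrt{n\zeta}+\sup_{|t|\le L/n}\sqrt{1-C(t)}\Big).
\]
Take expectations, and let $N\to\infty$, $\zeta\to0$, $n\to\infty$, $L\to\infty$ and $\eps\to0$ in this order. Theorem \ref{thm:main} gives $e(C)\le E_*(q)+\ALG(q,1)$.

\emph{Lower bound.} Given $\eps>0$, take $\phi$ from Proposition \ref{prop:lower} and let $C(t)=q+\phi(e^{-|t|})$. Then $C-q$ is positive definite and integrable, so $C\in\mathcal C(q)$. Apply the proposition with $S_{k,l}=e^{-|t_k-t_l|}$, for which $\rho(\bS)^2\le c/L$ when $n\ge L$. Join consecutive replicas of a maximizer by geodesic arcs. For fixed $L$ and $\zeta$ and large $n$, the resulting path lies in $\mathrm{Path}(C,L,\zeta)$, and its mean energy is within $(K+h)\eps$ of $\GSE_N(\bQ)$. Hence $e(C)\ge E_*(q)+\ALG(q,1)-c\eps$.
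\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pure}]
By homogeneity $E_*(q)=q^{p/2}E_0$ and $A(q)=q^{p/2}E_\infty$. This gives the formula.

For the last claim, apply Lemma \ref{lem:iteration} with one replica and the grid $q_j=e^{2(t_j-L)}$, where $0=t_1<\dots<t_r=L$ are equally spaced. The unit vectors $x_j/|x_j|$ have limiting overlaps $e^{-|t_i-t_j|}$ and limiting energies $a_j/q_j^{p/2}$. As $r\to\infty$ we have $a_j-(A(q_j)-A(q_1))\to0$ uniformly in $j$, so these energies are $(1-e^{-pt_j})E_\infty+o(1)$. Joining consecutive points by geodesic arcs and letting $L\to\infty$, we obtain $e(e^{-|\cdot|})\ge E_\infty$.
\end{proof}

\end{document}
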